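\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Complexity Dichotomy for Computing Classical-Quantum Channel Capacity under Finite-State Input Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, channel by channel, the complexity of computing capacity under a finite-state input constraint. Fix a memoryless classical-quantum channel with a finite input alphabet, a finite dimensional output and polynomial-time computable entries. Given a strongly connected constraint graph with $N$ vertices and an accuracy $\eps$, with $1/\eps$ in unary, the task is to find the constrained capacity within $\eps$. If every two output states are equal or orthogonal, this takes randomized polynomial time. We show that for every other channel the task is PSPACE-complete, even for deterministic graphs that present constraints of finite type. This covers the nondegenerate binary symmetric, binary erasure and Z channels, and any pair of distinct nonorthogonal pure states, when their entries are computable as above. The upper bound comes from a Blahut-Arimoto type algorithm, which can also be run in time $(2N)^{O(1/\eps)}$. These channels therefore have a polynomial-time approximation scheme, but no fully polynomial one unless P equals PSPACE.
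\end{abstract}

\section{Introduction}
A classical-quantum channel $W$ assigns a density matrix $\rho_x$ of dimension $m$ to each letter $x$ of a finite alphabet $\cX$. Classical channels are the case of diagonal matrices. A word $w=x_1\dots x_n$ produces the state $\rho_w=\rho_{x_1}\otimes\dots\otimes\rho_{x_n}$. A distribution $p$ on words produces $\rho_p=\sum_wp_w\rho_w$ and has Holevo information
\begin{align}
\chi(p)=H(\rho_p)-\sum_wp_wH(\rho_w).
\end{align}
For a set $\cA$ of words of one length, let $C(\cA)$ be the maximum of $\chi$ over distributions on $\cA$. This is the classical capacity of the channel with input alphabet $\cA$ \cite{holevo,sw}.

A \emph{finite-state input constraint} is a strongly connected directed graph $G$, with at least one edge, whose edges are labeled by letters. The sender may use only words spelled by walks in $G$. If $\cA_n$ is the set of such words of length $n$, the constrained capacity is
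\begin{align}
C(G)=\lim_{n\to\infty}C(\cA_n)/n.
\end{align}
The limit exists by subadditivity. The graph is \emph{deterministic} if the edges leaving each vertex have distinct labels. The constraint is of \emph{finite type} if it can be described by finitely many forbidden words.

Two special cases can be solved efficiently. In 1948, Shannon \cite{shannon} expressed the capacity of a noiseless channel with a deterministic graph through an eigenvalue. In 1972, Arimoto \cite{arimoto} and Blahut \cite{blahut} gave an algorithm (BA) for noisy channels without a graph. Nagaoka \cite{nagaoka} introduced a quantum version in 1998, and in 2019 Li and Cai \cite{licai} proved that $\log|\cX|/\eps$ iterations give accuracy $\eps$ for a classical-quantum channel, also in the presence of a linear cost term. See \cite{risb,hsf} for later developments.

The case with both noise and a graph has resisted a comparable solution, even for the binary symmetric channel. The literature offers bounds \cite{zw,thangaraj}, a generalized BA algorithm over Markov inputs \cite{vkal}, and low-noise expansions \cite{hm}. Hardness is known in other models, where the reduction is free to design the channel. Beigi and Shor \cite{bs} proved NP-hardness for the Holevo capacity of channels with quantum input. Elkouss and P\'erez-Garc\'ia \cite{ep} proved uncomputability for general channels with memory. In 2026, Liu \cite{liu} proved $\mathrm{qq\text{-}QAM}=\mathrm{PSPACE}$, which by \cite{kln} makes it PSPACE-complete to approximate the maximum output entropy of a given quantum circuit.

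In this paper the channel is prescribed and only the graph varies. We assume throughout that the entries of the $\rho_x$ are polynomial-time computable, meaning that $j$ digits can be found in time polynomial in $j$. Algebraic entries are an example. Let $\mathrm{Cap}(W)$ be the following promise problem: given $G$, a rational number $c$, and an integer $1/\eps$ in unary, decide whether $C(G)\ge c+\eps$ or $C(G)\le c-\eps$.

\begin{theorem}\label{main}
Fix a channel $W$ as above.
\begin{enumerate}
\item If every two states of $W$ are equal or orthogonal, then $C(G)$ can be approximated within $\eps$ in randomized time polynomial in the size of $G$ and $1/\eps$.
\item Otherwise $\mathrm{Cap}(W)$ is PSPACE-complete under polynomial-time many-one reductions. It remains so for deterministic graphs that use two letters and present constraints of finite type.
\end{enumerate}
\end{theorem}

Our main contribution is the hardness in the second part. The obstacle is that a graph of polynomial size remembers only logarithmically many bits, so it cannot check a computation written in the input word. We let the maximization of $\chi$ do the checking. Most of the input probability goes to ``background'' words, and their output makes every inconsistent computation unprofitable. Consistent computations are then profitable exactly when a given quantified Boolean formula is true. The only properties of the noise that we use are that it hides parities and that its information density fluctuates.

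The rest of the paper has two parts. Section \ref{alg} gives the algorithms, and Section \ref{hard} proves hardness.

\textbf{Notations}: Logarithms are natural. We write $H(\rho)=-\Tr\rho\ln\rho$, $D(X\|Y)=\Tr X(\ln X-\ln Y)$ for positive semidefinite $X,Y$, and $h_2$ for the binary entropy. We freely use data processing, joint convexity of $D$, the chain rule, the inequalities of Pinsker and Fano, and the operator monotonicity and concavity of $\ln$ (see \cite{wilde,tomamichel}). We also use the following standard relations, for a full-rank state $\sigma$ and $X>0$:
\begin{gather}
\textstyle\chi(p)=\sum_wp_wD(\rho_w\|\sigma)-D(\rho_p\|\sigma),\label{golden}\\
D(\rho\|\sigma)\ge\Tr\rho\ln X-\ln\Tr\sigma X,\label{var}\\
C(\cA\times\cB)=C(\cA)+C(\cB),\label{add}\\
C(\cB_1\cup\dots\cup\cB_j)\le\ln j+\max_iC(\cB_i).\label{union}
\end{gather}

\section{Blahut-Arimoto algorithm under a finite-state constraint}\label{alg}
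First we reduce $C(G)$ to finitely many block capacities. Let $G$ have $N$ vertices and fix $n$. Let $\cA_{uv}$ be the set of words spelled by walks of length $n$ from $u$ to $v$. Form a graph with an edge $(u,v)$ of weight $C(\cA_{uv})$ whenever $\cA_{uv}\neq\emptyset$, and let $c^*$ be the largest mean weight of a cycle in it.

\begin{lemma}\label{cycle}
$c^*/n\le C(G)\le(c^*+\ln N)/n$.
\end{lemma}
\begin{proof}
Repeating the best cycle and using \eqref{add} gives the lower bound. The set $\cA_{jn}$ is a union of at most $N^{j+1}$ products $\cA_{u_0u_1}\times\dots\times\cA_{u_{j-1}u_j}$. Each walk $u_0\dots u_j$ splits into cycles and fewer than $N$ further edges. By \eqref{add} and \eqref{union},
\begin{align*}
C(\cA_{jn})\le(j+1)\ln N+jc^*+Nn\ln|\cX|.
\end{align*}
Divide by $jn$ and let $j\to\infty$.
\end{proof}

It is therefore enough to find each block capacity up to a constant. We use the iteration of \cite{licai} with rounding and with a regularized output state.

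\begin{algorithm}
\caption{Rounded BA algorithm for $\cA\subset\cX^n$}\label{ba}
\begin{algorithmic}
\STATE set $p^0$ uniform on $\cA$ and $T=\lceil\log_2|\cA|\rceil+1$;
\FOR{$t=0,\dots,T-1$}
\STATE $\sigma^t=\frac12(\rho_{p^t}+I/m^n)$;
\STATE find integers $g^t_w$ with $|g^t_w-D(\rho_w\|\sigma^t)|\le1$;
\STATE $p^{t+1}_w=p^t_we^{g^t_w-c_t}$, where $c_t=\ln\sum_wp^t_we^{g^t_w}$;
\ENDFOR
\RETURN $\hat c=\frac1T\sum_tc_t$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{robust}
$|\hat c-C(\cA)|\le2$.
\end{lemma}
\begin{proof}
We follow \cite{arimoto,licai}. For $p>0$ let $p'_w\propto p_we^{D(\rho_w\|\rho_p)}$. By \eqref{golden} and data processing,
\begin{align*}
\ln\sum_wp_we^{D(\rho_w\|\rho_p)}
&=\chi(p')+D(\rho_{p'}\|\rho_p)-D(p'\|p)\\
&\le C(\cA).
\end{align*}
Since $g^t_w\le D(\rho_w\|\rho_{p^t})+\ln2+1$, we get $c_t\le C(\cA)+2$. For an optimal $p^*$, \eqref{golden} gives
\begin{align*}
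\sum_wp^*_w\ln\frac{p^{t+1}_w}{p^t_w}=\sum_wp^*_wg^t_w-c_t\ge C(\cA)-1-c_t.
\end{align*}
The left sides sum over $t$ to at most $\ln|\cA|\le T$.
\end{proof}

\begin{theorem}\label{upper}
For fixed $W$ and $\eps\le1$, the capacity $C(G)$ can be approximated within $\eps$ in time $(2N)^{O(1/\eps)}$. It can also be approximated in space polynomial in $N$ and $1/\eps$. If every two states of $W$ are equal or orthogonal, randomized time polynomial in $N$ and $1/\eps$ suffices.
\end{theorem}
\begin{proof}
Take an integer $n\ge(3+\ln N)/\eps$ of that order. By Lemma \ref{cycle}, it suffices to find each $C(\cA_{uv})$ within $3$ and then a cycle of largest mean weight, which takes polynomial time \cite{karp}. Algorithm \ref{ba} runs in time polynomial in $S=N(2m|\cX|)^n$. This gives the time bound.

For the space bound we use the same principle as \cite{juw}. Represent $p^t$ exactly by the integers $\sum_{t'<t}g^{t'}_w$, which have magnitude $O(n^2)$. Since $\sigma^t\ge I/(2m^n)$, polynomially many terms (in $S$) of the series $\ln\sigma^t=-\sum_j(I-\sigma^t)^j/j$ give the required accuracy. One iteration thus consists of scalar functions, iterated sums and iterated matrix products, at a precision of $\mathrm{poly}(S)$ bits. These have uniform circuits of size $\mathrm{poly}(S)$ and depth $\mathrm{polylog}(S)$. All $T=O(n)$ iterations have depth $\mathrm{polylog}(S)$, and such circuits can be evaluated in space $\mathrm{polylog}(S)$ \cite{borodin}.

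In the last case, identify letters with equal states. Then $C(\cA_{uv})$ is the logarithm of the number of words of length $n$ accepted by a nondeterministic automaton with $N$ states. By \cite{acjr}, that number can be found within a factor $2$, with failure probability at most $1/(3N^2)$, in time polynomial in $N$ and $n$.
\end{proof}

\section{Hardness analysis}\label{hard}
Suppose that letters $\mathsf a,\mathsf b$ have distinct nonorthogonal states. We send the bit $0$ as $\mathsf{ab}$ and the bit $1$ as $\mathsf{ba}$, and call the resulting states $\rho_0,\rho_1$. They are again distinct and nonorthogonal, and the swap unitary $U$ exchanges them. Until the final proof, all words are binary words for this channel. Put
\begin{gather*}
\sigma=\tfrac12(\rho_0+\rho_1),\quad\Delta=\tfrac12(\rho_0-\rho_1),\quad\lambda=\|\Delta\|_1,\\
I_0=D(\rho_0\|\sigma),\quad V=\Tr\rho_0(\ln\rho_0-\ln\sigma-I_0)^2.
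\end{gather*}
We restrict to the support of $\sigma$, so that $\sigma>0$. Note that $U$ commutes with $\sigma$.

\begin{lemma}\label{nondeg}
$0<\lambda<1$, $0<I_0<\ln2$, and $V>0$.
\end{lemma}
\begin{proof}
Here $\lambda$ is the trace distance of the two states, and $I_0$ is the Holevo information of a uniform bit. They take their extreme values only for equal or orthogonal states. If $V=0$, then $(\ln\rho_0-\ln\sigma-I_0)\rho_0^{1/2}=0$. This means $\rho_0=e^{I_0}\sigma\Pi_0$, where $\Pi_0$ projects onto the support of $\rho_0$. By symmetry $\rho_1=e^{I_0}\sigma\Pi_1$, so $\Pi_0+\Pi_1=2e^{-I_0}I$. The projections then commute, so $2e^{-I_0}$ is an integer. This is a contradiction.
\end{proof}

\subsection{A hard problem about uniform marginals}
We reduce from the truth of a quantified 3-CNF formula, which is PSPACE-complete \cite{sm}. The first step rests on the arithmetization of Shamir and Shen \cite{shamir,shen}. It is a classical relative of the problem of closeness to the totally mixed state in \cite{kln,liu}, and we prove it directly in the form we need.

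Let the formula have $\nu$ variables and $\nu'$ clauses. Put $L=(\nu+\nu')(\nu+1)$, and let $q=O(L)$ be a power of two with $q\ge4L$. We take $q$ larger than a constant that depends only on the channel. Asymptotic notation refers to $q\to\infty$.

\begin{lemma}\label{marg}
There are $k\le q^{11}$ and a set $\cT\subset(\FF_2^k)^q$, with membership decidable in polynomial time from the formula, such that:
\begin{enumerate}
\item If the formula is true, some distribution on $\cT$ has all $q$ marginals uniform on $\FF_2^k$.
\item If it is false, some $\varphi:\FF_2^k\to(0,\infty)$ with average $1$ satisfies $\frac1q\sum_{e=1}^q\ln\varphi(y_e)\ge q$ for all $(y_1,\dots,y_q)\in\cT$.
\end{enumerate}
\end{lemma}
\begin{proof}
We build polynomials $Q_0=1,Q_1,\dots,Q_L$ on $\FF_q^\nu$. Step $j$ selects a coordinate $i=i_j$. Let $g^*_{j,z}$ be the univariate polynomial obtained from $Q_{j-1}$ by fixing all coordinates other than $i$ to their values in $z$. We set $Q_j(z)=\Phi_j(z,g^*_{j,z})$, where $\Phi_j(z,g)$ is one of
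\begin{align*}
&P(z)g(z_i)&&\text{(clause)},\\
&g(0)g(1)&&(\forall z_i),\\
&1-(1-g(0))(1-g(1))&&(\exists z_i),\\
&(1-z_i)g(0)+z_ig(1)&&\text{(linearization)}.
\end{align*}
In a clause step, $i=1$ and $P$ is the multilinear polynomial of the clause. We apply the clauses first and then the quantifiers from the inside out, and after each of these steps we linearize all $\nu$ variables. Every $Q_j$ has degree at most $2$ in each variable, and $Q_L$ is the constant truth value. For $L<j\le q$, put $i_j=1$ and $g^*_{j,z}=1$.

Let $\cY$ consist of the $q^{\nu+4}$ triples $(j,z,g)$ with $1\le j\le q$, $z\in\FF_q^\nu$ and $\deg g\le2$. A \emph{line} consists of the $q$ triples obtained from $(j,z,g)$ by varying $z_{i_j}$. A \emph{block} is a subset of $\cY$ of one of two kinds:
\begin{itemize}
\item a line with $(j,g)\ne(1,1)$;
\item a \emph{transcript} $\{(j,z,g_j):1\le j\le q\}$ with $g_1=1$, with $g_j=1$ for $j>L$, and with $g_{j+1}(z_{i_{j+1}})=\Phi_j(z,g_j)$ for $j\le L$.
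\end{itemize}

If the formula is true, the triples $(j,z,g^*_{j,z})$ form one transcript for each $z$. Since $g^*_{j,z}$ does not depend on $z_{i_j}$, the other triples split into lines, none with $(j,g)=(1,1)$. So $\cY$ is partitioned into blocks. If we list a uniformly random block of this partition in uniformly random order, each entry is uniform on $\cY$.

Suppose the formula is false. Let $\ell(j,z,g)=1$ if $j\le L$, $g\ne g^*_{j,z}$ and $g(z_{i_j})=g^*_{j,z}(z_{i_j})$, and let $\ell=0$ otherwise. Let $\bar\ell$ be the average of $\ell$ along lines. Then $\bar\ell\le2/q$, and $\bar\ell=0$ for $j>L$. Define
\begin{align*}
h=\ell-\bar\ell-\tfrac12\mathbf 1[(j,g)=(1,1)].
\end{align*}
We have $|h|\le1$, and the average of $h$ is $-\eta$ with $\eta=1/(2q^4)$. The sum of $h$ over a block of the first kind is zero. In a transcript, $g_1$ is correct, while $g_L\ne g^*_{L,z}$ because $Q_L=0$. At the first incorrect $g_j$ we have $g_j(z_{i_j})=Q_{j-1}(z)=g^*_{j,z}(z_{i_j})$, so $\ell=1$ there. The sum of $h$ over a transcript is thus at least $1-2L/q-1/2\ge0$.

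By Hoeffding's lemma, the average of $e^{\eta h}$ is at most $e^{-\eta^2/2}$. Rescale $e^{\eta h}$ to a function $\varphi_0$ of average $1$. The mean of $\ln\varphi_0$ over any block is then at least $\eta^2/2=1/(8q^8)$.

Finally, identify $\cY^{8q^9}$ with $\FF_2^k$. Let $\cT$ consist of the $q$-tuples that list a block, in some order, in each of the $8q^9$ components. Independent copies of the distribution above prove the first claim, and $\varphi=\varphi_0^{\otimes8q^9}$ proves the second.
\end{proof}

\subsection{Noise can test the marginals}
Next we encode each $y_e$ so that the receiver learns about it only when the noise is unusually mild. Two such events rarely occur together, so the output is sensitive to the marginals and almost blind to the correlations. The estimates adapt the pinching and hashing methods of \cite{hayashi,ht}.

Put $b=q^{22}$ and $\sigma_b=\sigma^{\otimes b}$. Group the $b$-fold tensor products of spectral projections of $\sigma$ by type. This gives $v\le(b+1)^{m^2}$ projections $\Pi_i$, on each of which $\sigma_b$ is a scalar. The pinching $\cP(X)=\sum_i\Pi_iX\Pi_i$ satisfies $X\le v\cP(X)$ for $X\ge0$. For $x\in\FF_2^b$ let
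\begin{align*}
\Lambda_x=\cP(\rho_x)\sigma_b^{-1}.
\end{align*}
This operator is positive semidefinite and commutes with $\sigma_b$, and $\Tr\sigma_b\Lambda_x=1$. Let $Z$ be the logarithm of the outcome when $\Lambda_x$ is measured in the state $\rho_x$. Its law does not depend on $x$, because bit flips act by unitaries that commute with all $\Pi_i$. The function
\begin{align*}
\psi(a)=\E\ln(1+e^{Z-a})
\end{align*}
is convex and decreasing.

Let $\alpha\ge14$ be an integer constant, to be fixed later. Choose an integer $r$ such that $a=(b-r)\ln2-\ln v$ satisfies
\begin{align*}
|a-bI_0-\theta_0\sqrt{bV}|\le1,\qquad\theta_0=\sqrt{2\alpha\ln q}.
\end{align*}
By Lemma \ref{nondeg}, $0\le r\le b$. Put $s=\theta_0/\sqrt{bV}$, so that $q^{-11}\le s\le1$.

\begin{lemma}\label{tail}
We have $\E e^{s(Z-a)}=(1+o(1))q^{-\alpha}$ and $\Pr(Z\ge a)\ge q^{-\alpha-o(1)}$.
\end{lemma}
\begin{proof}
For $0\le u\le1$ let $Y=\sigma^{-u/(2+2u)}\rho_0\sigma^{-u/(2+2u)}$, $X=Y^{\otimes b}$ and $\kappa(u)=\ln\Tr Y^{1+u}$. Then $\E e^{uZ}=\Tr\cP(X)^{1+u}$. Pinching does not increase $\Tr X^{1+u}$, and $X^u\le v^u\cP(X)^u$. Hence
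\begin{align*}
v^{-u}e^{b\kappa(u)}\le\E e^{uZ}\le e^{b\kappa(u)}.
\end{align*}
The nonzero eigenvalues of $Y$ are those of $\rho_0^{1/2}\sigma^{-u/(1+u)}\rho_0^{1/2}$ on the support of $\rho_0$, so $\kappa$ is analytic near $0$. Moreover $\kappa(u)/u$ is the sandwiched R\'enyi divergence of order $1+u$, whose value and derivative at order $1$ are $I_0$ and $V/2$ \cite{lt,tomamichel}. Thus $\kappa(u)=I_0u+Vu^2/2+O(u^3)$. For $\hat Z=(Z-bI_0)/\sqrt{bV}$ we obtain
\begin{align}\label{mgf}
\E e^{\theta\hat Z}=(1+o(1))e^{\theta^2/2}
\end{align}
uniformly for $0\le\theta\le\theta_0+4$. Taking $\theta=\theta_0$ gives the first claim.

Now let $\theta=\theta_0+3$ and tilt the law of $\hat Z$ by $e^{\theta\hat Z}$. By \eqref{mgf}, both $e^{\pm(\hat Z-\theta)}$ have tilted mean $(1+o(1))e^{1/2}$. Since $2e^{-3/2}<1/2$, Markov's inequality shows that $|\hat Z-\theta|\le2$ has tilted probability at least $1/2$. This event implies $Z\ge a$, and its original probability is at least
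$\frac12e^{-\theta(\theta+2)}\E e^{\theta\hat Z}=q^{-\alpha-o(1)}$.
\end{proof}

A \emph{main string} is a tuple $\xi=(A_e,u_e,x_e)_{e=1}^q$ with
\begin{align*}
A_e\in\FF_2^{(r+k)\times b},\qquad u_e\in\FF_2^{r+k},\qquad x_e\in\FF_2^b.
\end{align*}
It is \emph{valid} if $u_e+A_ex_e=(0^r,y_e)$ for all $e$, with $(y_1,\dots,y_q)\in\cT$. The bits of $x$ go through the channel. We call the bits of $A$ and $u$ \emph{clear}, and for now we suppose that they arrive without noise. So the output is $\rho_\xi=|A,u\rangle\langle A,u|\otimes\rho_x$. Let $\sigma_*$ be the average of $\rho_\xi$ over all main strings.

\begin{lemma}\label{test}
Let $\beta=q\psi(a-1)$ and $\mu_0=q^{-\alpha}/4$. Then $\beta\le2q^{12-\alpha}$, and $j$ digits of $\beta$ can be computed in time polynomial in $q$ and $j$. Moreover:
\begin{enumerate}
\item If the formula is true, some distribution on valid strings has an output $\rho_*$ with
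\begin{align}\label{yes}
\Tr\rho_*[\ln(\sigma_*+\mu_0\rho_*)-\ln\sigma_*]\le\beta-\tfrac12q^{-\alpha}.
\end{align}
\item If it is false, every distribution $p$ on main strings has
\begin{align}\label{no}
D(\rho_p\|\sigma_*)\ge\beta\,p(\mathrm{valid})-qe^{-q/2}.
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
The inequality $\ln(1+z)\le z^s/s$ for $z\ge0$ and Lemma \ref{tail} give the bound on $\beta$. Convexity gives
\begin{align}\label{slope}
\beta-q\psi(a)\ge-q\psi'(a)\ge\tfrac q2\Pr(Z\ge a)\ge q^{-\alpha}.
\end{align}

To compute $\beta$, work in an eigenbasis of $\sigma$. Entries remain polynomial-time computable, since such numbers form an algebraically closed field \cite{ko}. The permutation-invariant operators on $b$ systems form a Hilbert-Schmidt space of dimension at most $(b+1)^{m^4}$. The normalized orbit sums of tensor products of matrix units are an orthonormal basis. In this basis, left multiplication by $\Pi_i$ is a diagonal $0$--$1$ matrix. Left multiplication by $Y^{\otimes b}$ is a $b$th symmetric power, whose entries are found by expanding products of linear forms in a fixed number of variables. So we can compute the positive semidefinite matrix $\mathcal L$ of left multiplication by $\Lambda_{0^b}$, and
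\begin{align*}
\psi(a-1)=\langle\rho_0^{\otimes b},\ln(1+e^{1-a}\mathcal L)\,I\rangle.
\end{align*}
All norms and Lipschitz constants here are at most $2^{\mathrm{poly}(q)}$. Numerical diagonalization with polynomially many digits therefore suffices.

\emph{True formula.} Draw $y$ from the distribution $P$ of Lemma \ref{marg}, draw $A,x$ uniformly and independently, and set $u_e=(0^r,y_e)+A_ex_e$. Let $\tilde P$ be the law of $((0^r,y_e))_e$, and put $\bar\sigma=\sigma_b^{\otimes q}$. The left side of \eqref{yes} equals
\begin{gather*}
\E\Tr\rho_x[\ln(\bar\sigma+\mu_0\Theta)-\ln\bar\sigma],\quad\text{where}\\
\Theta=2^{q(r+k-b)}\sum_{x'}\tilde P\big((u_e+A_ex'_e)_e\big)\rho_{x'}.
\end{gather*}
Fix $x,y$ and average over $A$. The vectors $u_e+A_ex'_e$ equal $(0^r,y_e)$ for $e$ in $J=\{e:x'_e=x_e\}$, and they are independent and uniform for the other $e$. Writing $P_J$ for the marginal of $P$ on $J$, we get
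\begin{align*}
\E_A\Theta&\le\sum_J2^{|J|(r+k-b)}P_J(y_J)\bigotimes_{e\in J}\rho_{x_e}\otimes\bigotimes_{e\notin J}\sigma_b\\
&\le\bar\sigma\Big(1+\sum_e\zeta_e+\sum_{|J|\ge2}\prod_{e\in J}2^k\zeta_e\Big),
\end{align*}
where $\zeta_e=e^{-a}\Lambda_{x_e}$ acts on factor $e$. The second line uses $\rho_{x_e}\le v\sigma_b\Lambda_{x_e}$, together with $P_J=2^{-k}$ for $|J|=1$ and $P_J\le1$ otherwise.

The $\zeta_e$ commute with each other and with $\bar\sigma$. In the state $\rho_x$ they are independent copies of $e^{Z-a}$. Apply operator concavity and monotonicity of $\ln$, and then $\ln(1+\sum z_i)\le\sum\ln(1+z_i)$. This bounds the left side of \eqref{yes} by
\begin{align*}
\mu_0+q\psi(a)+\frac1s\sum_{|J|\ge2}\big(2^{ks}\,\E e^{s(Z-a)}\big)^{|J|}.
\end{align*}
Since $ks=O(\sqrt{\ln q})$, the last term is at most $q^{13-2\alpha+o(1)}\le q^{-\alpha}/4$. Now \eqref{slope} gives \eqref{yes}.

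\emph{False formula.} Put $\tau=e^{-q/2}$. Let $\tilde\varphi(0^r,y)=\varphi(y)$, and let $\tilde\varphi=0$ elsewhere on $\FF_2^{r+k}$. Let $X=\bigotimes_eX_e$, where $X_e$ is block diagonal in $(A_e,u_e)$ with blocks
\begin{align*}
I+\tau2^{r-b}\sum_{x'\in\FF_2^b}\tilde\varphi(u_e+A_ex')\Lambda_{x'}.
\end{align*}
Then $\ln X\ge0$, and averaging over $u$ gives $\Tr\sigma_*X=(1+\tau)^q$. For valid $\xi$, keep only the term $x'=x_e$ in each sum. Operator monotonicity and the convexity of $\psi$ give
\begin{align*}
\Tr\rho_\xi\ln X&\ge\sum_e\psi\big(a+\ln(v/\tau)-\ln\varphi(y_e)\big)\\
&\ge q\psi(a+\ln v-q/2)\ge\beta.
\end{align*}
Thus \eqref{no} follows from \eqref{var}.
\end{proof}

\subsection{A small graph can enforce a circuit}
Validity can be checked by a circuit, but we have only an automaton. To connect distant parts of a word we use the parity encoding of Wyner \cite{wyner}. A \emph{weak bit} of order $t$ is a string of $t$ bits, and its \emph{value} is its parity. A uniform string of value $i$ has output
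\begin{align*}
\omega_i=\sigma^{\otimes t}+(-1)^i\Delta^{\otimes t}.
\end{align*}
Put $\Omega_t=\frac14\omega_0+\frac34\omega_1=\sigma^{\otimes t}-\frac12\Delta^{\otimes t}$, and note that $\Omega_t\ge\frac12\sigma^{\otimes t}$.

\begin{lemma}\label{weak}
There are numbers $d_t$ and $f_t$, with $\lambda^{2t}\le f_t\le2\lambda^t$, such that $D(\rho_w\|\Omega_t)$ equals $d_t+f_t$ for all $w$ of value $0$ and equals $d_t$ for all $w$ of value $1$.
\end{lemma}
\begin{proof}
Flipping an even number of bits fixes $\Omega_t$, so the divergence depends only on the value. All $\rho_w$ have the same entropy, so averaging gives $f_t=-2\Tr\Delta^{\otimes t}\ln\Omega_t$. Flipping one bit negates $\Delta^{\otimes t}$ and sends $\Omega_t$ to $\Omega'=\Omega_t+\Delta^{\otimes t}$. Therefore
\begin{align*}
f_t&=\Tr\Delta^{\otimes t}(\ln\Omega'-\ln\Omega_t)\\
&=D(\Omega'\|\Omega_t)+D(\Omega_t\|\Omega').
\end{align*}
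Pinsker's inequality gives the lower bound. The upper bound follows from $\Omega_t/3\le\Omega'\le3\Omega_t$.
\end{proof}

We also need a perturbation bound.

\begin{lemma}\label{pert}
Let $Y\ge e^{-B}I$ with $B\ge0$ and $\Tr Y\le2$. Let $\Xi\ge0$ with $\Tr\Xi\le\delta\le1/2$. If $0\le X\le Y+\Xi$, then
\begin{align*}
\Tr X[\ln(Y+\Xi)-\ln Y]\le\delta(4+B+\ln(1/\delta)).
\end{align*}
\end{lemma}
\begin{proof}
The difference of logarithms is positive semidefinite, so the left side is at most $D(Y+\Xi\|Y)$. By joint convexity and homogeneity, this is at most $D(Y\|(1-\delta)Y)+D(\Xi\|\delta Y)$. The first term is at most $4\delta$. The second is at most $\delta(B+\ln(1/\delta))$, because $\Tr\Xi\ln\Xi\le0$.
\end{proof}

A \emph{trellis} is a layered deterministic automaton that accepts a nonempty set $\cA$ of words of one length. A \emph{reward} is a function $R:\cA\to[0,1]$ that depends only on the final state. Define
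\begin{align*}
F(\cA,R)=\max_p\Big[\chi(p)+\sum_wp_wR(w)\Big].
\end{align*}
This is the Lagrangian maximized in \cite{licai}, with a reward in place of a cost.

\begin{theorem}\label{circuit}
From the formula one can construct in polynomial time a trellis for a set $\cA$, a reward $R$, a number $C_1$, and an integer $1/\gamma$ with $q\le1/\gamma\le q^{O(1)}$, such that
\begin{align*}
F(\cA,R)&\ge C_1+\gamma/10&&\text{if the formula is true},\\
F(\cA,R)&\le C_1+\gamma/50&&\text{if it is false}.
\end{align*}
The values of $R$ and $C_1$ are computable to polynomially many digits in polynomial time.
\end{theorem}
\begin{proof}
\emph{Parameters.} Take a circuit of NAND gates that tests validity of a main string, with $M$ wires and with a wire leaving every input node. There is an absolute integer constant $c_0$ such that $8M\le M_0:=q^{c_0}$ for every $r\in[0,b]$. In particular, $c_0$ does not depend on $\alpha$. Set
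\begin{align*}
\alpha=16c_0+13,\quad K=\alpha+2,\quad\gamma=q^{-2\alpha}M_0^{-K}.
\end{align*}
Choose $t=O(\ln q)$ with $\lambda^2M_0^{-4}\le\lambda^t\le M_0^{-4}$, and write $\Omega=\Omega_{2t}$ and $f=f_{2t}$. Lemmas \ref{test} and \ref{weak} give
\begin{align}\label{field}
\beta\le\lambda^8M_0^{-16}\le f\le1/M.
\end{align}

\emph{Words.} Give each wire two weak bits of order $t$, its \emph{tail} and its \emph{head}. A word lists the nodes of the circuit one after another. For an input node, it contains the main bit and then the tails of the outgoing wires. For a gate, it contains the heads of the two incoming wires and then the tails of the outgoing wires. Each clear bit is repeated $q$ times. A wire is \emph{broken} if its head and tail have different values. Let $z(w)$ be the number of broken wires in $w$.

The set $\cA$ contains two kinds of words. In a \emph{circuit word}, every tail at an input node has the value of the main bit, every tail at a gate has the value of the NAND of the two heads there, and this NAND is $1$ at the output gate. Wires may be broken. We call a circuit word \emph{intact} if $z(w)=0$. The main strings of intact words are exactly the valid ones.

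In a \emph{background word}, the main string is arbitrary and the values of the weak bits come from an explicit list. We choose the list so that, for a uniformly random entry, the $M$ pairs (tail, head) are $K$-wise independent, and each pair takes the values $00,11,01,10$ with probabilities $\frac18,\frac18,\frac38,\frac38$. A list with at most $(2M)^K$ entries is obtained by evaluating all polynomials of degree less than $K$ at $M$ points of a binary field and keeping three bits of each value.

A background word gets reward $fz(w)$, and a circuit word gets reward $\beta$. A word of both kinds gets the larger of the two. The trellis stores the position, a constant number of bits for the local tests, and a node of the prefix tree of the list (or a failure flag). It has polynomial size, and its final state determines the reward.

\emph{Clear bits.} Replacing each repetition block by a noiseless bit cannot decrease $\chi$, by data processing. It increases $\chi$ by at most the conditional entropy of the clear bits given the actual output. Each of them can be decoded with error probability $e^{-cq}$ for some constant $c>0$. By Fano's inequality the increase is at most $Mh_2(e^{-cq})=o(\gamma)$. So we treat the clear bits as noiseless.

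\emph{The objective.} Reorder tensor factors so that the two ends of each wire are adjacent, and put $\Sigma=\sigma_*\otimes\Omega^{\otimes M}$. The two ends of a wire form a weak bit of order $2t$, whose value is $1$ exactly when the wire is broken. If there are $n_0$ clear bits, Lemma \ref{weak} gives
\begin{gather*}
D(\rho_w\|\Sigma)=C_1-fz(w),\quad\text{where}\\
C_1=n_0\ln2+qbI_0+M(d_{2t}+f).
\end{gather*}
The numbers $d_{2t}$ and $f$ are computed from matrices of dimension at most $m^{4t}=q^{O(1)}$. By \eqref{field}, the quantity $D(\rho_w\|\Sigma)+R(w)$ equals $C_1+\beta$ on intact words, equals $C_1$ on all other background words, and is at most $C_1$ on the remaining words.

\emph{False formula.} By \eqref{golden}, the objective at any $p$ is at most
\begin{align*}
C_1+\beta\,p(\text{intact})-D(\rho_p\|\Sigma).
\end{align*}
Trace out the weak bits and apply \eqref{no}. This gives $F\le C_1+qe^{-q/2}\le C_1+\gamma/50$.

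\emph{True formula.} Let $\rho_{\rm b}$ be the output of a background word with a uniform main string and an independent uniform list entry. Let $\rho_{\rm c}$ be the output of an intact word whose main string has the distribution in \eqref{yes}. In both cases the weak bits are uniform given their values. Let $p$ mix these two inputs with weights $1-\mu$ and $\mu$, where $\mu=\mu_0M_0^{-K}$. By \eqref{golden},
\begin{align}\label{gain}
F\ge C_1+\mu\beta-D(\rho_p\|\Sigma).
\end{align}

A wire with values $(i,j)$ has output $\omega_i\otimes\omega_j=\Omega+E_{ij}$. Under the background probabilities, $E_{ij}$ has mean zero. Hence $\omega_i\otimes\omega_j\le8\Omega$, and
\begin{align*}
\|\Omega^{-1/2}E_{ij}\Omega^{-1/2}\|\le7,\qquad\|E_{ij}\|_1\le4\lambda^t.
\end{align*}
Expand the tensor product of $\Omega+E_{ij}$ over the $M$ wires. The terms with more than $K$ factors $E$ have total trace norm at most
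\begin{align*}
\sum_{l>K}(4M\lambda^t)^l\le\delta:=M_0^{-3K}.
\end{align*}
The sum of the other terms is at most $(1+7M)^K\Omega^{\otimes M}\le M_0^K\Omega^{\otimes M}$. Its average over the list is exactly $\Omega^{\otimes M}$, by $K$-wise independence. So there are $\Xi_{\rm b},\Xi_{\rm c}\ge0$ of trace at most $\delta$ with
\begin{align*}
\rho_{\rm b}\le\Sigma+\Xi_{\rm b},\qquad\rho_{\rm c}\le M_0^K\rho_*\otimes\Omega^{\otimes M}+\Xi_{\rm c}.
\end{align*}
It follows that $\mu\rho_{\rm c}\le\rho_p\le Y+\Xi$, where
\begin{align*}
Y=(\sigma_*+\mu_0\rho_*)\otimes\Omega^{\otimes M},\quad\Xi=(1-\mu)\Xi_{\rm b}+\mu\Xi_{\rm c}.
\end{align*}
We have $Y\ge\Sigma\ge e^{-B}I$ with $B=O(M_0\ln q)$. The bound in Lemma \ref{pert} is therefore $O(M_0^{1-3K}\ln q)=o(\gamma)$. Now split
\begin{align*}
D(\rho_p\|\Sigma)={}&(1-\mu)\Tr\rho_{\rm b}(\ln\rho_p-\ln\Sigma)\\
&+\mu\Tr\rho_{\rm c}(\ln\rho_p-\ln\Sigma).
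\end{align*}
Since $D(\rho_{\rm b}\|\rho_p)\ge0$, the first term is at most
\begin{align*}
D(\rho_{\rm b}\|\Sigma)\le\Tr\rho_{\rm b}[\ln(\Sigma+\Xi_{\rm b})-\ln\Sigma]=o(\gamma).
\end{align*}
In the second term, replace $\rho_p$ by $Y+\Xi$ and apply Lemma \ref{pert} with $X=\mu\rho_{\rm c}$. By \eqref{yes}, this term is at most
\begin{align*}
\mu\Tr\rho_{\rm c}(\ln Y-\ln\Sigma)+o(\gamma)\le\mu(\beta-\tfrac12q^{-\alpha})+o(\gamma).
\end{align*}
Since $\frac12\mu q^{-\alpha}=\gamma/8$, \eqref{gain} gives $F\ge C_1+\gamma/8-o(\gamma)$.
\end{proof}

\subsection{The reward can be removed}
We pay the reward in information, by appending very weak bits and allowing the sender slightly more freedom in them.

\begin{lemma}\label{remove}
Given a trellis for $\cA$, a reward $R$ computable as above, and a sufficiently small rational $\epsilon>0$, one can construct a trellis for a set $\cB$ and approximate a number $C_2$ such that
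\begin{align*}
|C(\cB)-F(\cA,R)-C_2|\le2\epsilon.
\end{align*}
The time is polynomial in the input size, $1/\epsilon$ and the number of digits of $C_2$.
\end{lemma}
\begin{proof}
Choose $t$ with $\lambda^2\epsilon^6\le\lambda^t\le\epsilon^6$, and now write $f=f_t\le2\epsilon^6$. Choose an integer $J$ with $\epsilon^4\le Jf^2\le2\epsilon^4$. By Lemma \ref{weak}, $J$ is polynomial in $1/\epsilon$. Put $C_2=J(d_t+f/4)$.

A word of $\cB$ is a word $w\in\cA$ followed by $J$ weak bits of order $t$, of which at most $T_w$ have value $0$. Here $T_w$ is an integer that depends only on the final state for $w$ and satisfies
\begin{align*}
0\le T_w-\big(J/4+R(w)/f+\sqrt J/\epsilon\big)\le2.
\end{align*}
A counter of polynomial size enforces this condition.

Every suffix $w'$ allowed after $w$ satisfies
\begin{align*}
D(\rho_{w'}\|\Omega_t^{\otimes J})\le Jd_t+fT_w\le C_2+R(w)+2\epsilon.
\end{align*}
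Subadditivity of entropy and \eqref{golden} give the upper bound on $C(\cB)$.

For the lower bound, draw $w$ from a maximizer in the definition of $F$. Given $w$, draw independent weak bits that have value $0$ with probability $\frac14+\theta$, where $\theta=R(w)/(Jf)\le2\epsilon^2$, and are uniform given their values. Each has output $\Omega'=\Omega_t+2\theta\Delta^{\otimes t}$, and $e^{-4\theta}\Omega_t\le\Omega'\le e^{4\theta}\Omega_t$. Thus
\begin{align*}
D(\Omega'\|\Omega_t)\le\Tr(\Omega'-\Omega_t)(\ln\Omega'-\ln\Omega_t)\le8\theta^2\lambda^t.
\end{align*}
By \eqref{golden}, the suffix has Holevo information at least
\begin{align*}
C_2+R(w)-8J\theta^2\lambda^t\ge C_2+R(w)-8\epsilon^2.
\end{align*}
By Hoeffding's inequality, the suffix is disallowed with probability $\pi\le e^{-2/\epsilon^2}$. Conditioning on an allowed suffix loses at most $h_2(\pi)+\pi Jt\le\epsilon$, by the chain rule. By the chain rule again, the Holevo information of the whole word is at least that of $w$ plus the average conditional Holevo information of the suffix. This sum is at least $F+C_2-2\epsilon$.
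\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Theorem \ref{upper} gives the first part and membership in PSPACE. For hardness, apply Theorem \ref{circuit} and then Lemma \ref{remove} with $\epsilon=\gamma/100$. The difference $C(\cB)-C_1-C_2$ is at least $0.08\gamma$ for a true formula and at most $0.04\gamma$ for a false one.

Write the words of $\cB$ in the letters $\mathsf a,\mathsf b$, and prefix each with the fixed marker $\mathsf{aaab}$. This does not change $C(\cB)$. Let $n$ be the resulting length. Delete the trellis states that lie on no accepting path, and merge all final states with the initial state. The resulting graph $G$ is deterministic and strongly connected. In a concatenation of these words, $\mathsf{aaab}$ occurs only as the marker. So the constraint is determined by its windows of length $2n$ and is of finite type.

The set $\cA_{jn}$ for this graph contains $\cB^j$, and each of its words occurs in a word of $\cB^{j+1}$ at one of $n$ offsets. By \eqref{add}, \eqref{union} and data processing,
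\begin{align*}
jC(\cB)\le C(\cA_{jn})\le\ln n+(j+1)C(\cB).
\end{align*}
Hence $C(G)=C(\cB)/n$. The reduction outputs $G$, the accuracy $\eps=\gamma/(100n)$, and a rational number $c$ within $\eps$ of $(C_1+C_2+0.06\gamma)/n$.
\end{proof}

\begin{remark}
(Complexity). Let $W$ be as in the second part of Theorem \ref{main}. For each fixed $\eps$, Theorem \ref{upper} gives a polynomial-time algorithm, but no deterministic algorithm is polynomial in both $N$ and $1/\eps$ unless $\mathrm P=\mathrm{PSPACE}$. Since PSPACE is closed under complement, the same obstacle applies to certificates on either side. Unless $\mathrm{NP}=\mathrm{PSPACE}$, neither lower nor upper bounds within $\eps$ of $C(G)$ can always be certified in time polynomial in $N$ and $1/\eps$, whatever class of input or test distributions is used. Linear independence of the outputs, the favorable case considered in \cite{licai}, does not remove the obstacle: two distinct states are linearly independent, and so are their tensor products of a given length. Finally, the graph is part of the input in all these statements. They do not settle the complexity for one fixed constraint, such as a particular run-length limit.
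\end{remark}

\end{document}
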